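# A short proof of the logarithmic divergence of neural net-based classifiers

Claude

*Autonomous unpublished manuscript*

*Une preuve courte de la divergence logarithmique des classifieurs par réseaux de neurones*

**Abstract.** Berlyand and Jabin proved that, along a gradient flow which keeps the training set classified with a fixed gap, the cross-entropy decays like $1/t$ up to logarithms and the parameters grow at most logarithmically. We give a short, self-contained proof. The logarithm of the inverse loss satisfies an Euler inequality with a bounded error, whose effect is integrable along the whole trajectory. One therefore never has to wait for the loss to become small. The same argument gives the sharp exponents of Lyu and Li.

**Résumé.** Nous donnons une preuve courte et autonome du théorème de Berlyand et Jabin sur la décroissance de l'entropie croisée et la divergence logarithmique des paramètres d'un réseau de neurones. Elle fournit aussi les exposants optimaux de Lyu et Li.

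## Version française abrégée

Considérons un réseau à $n$ couches paramétrées et $K$ classes, de coût $\bar L(\alpha)$, et posons $u=\log(K/\bar L)$. Si les classes sont séparées par un écart $\eta>0$, la quantité $h=\alpha\cdot\nabla u/n$ vérifie $h\ge\max(u-B,u/B)$ pour une constante $B$. Il en résulte que $\log(|\alpha|^n/u)+B^2/u$ décroît le long du flot gradient. La dérivée en temps de $e^u$ est alors comparable à $u^{2-2/n}$, ce qui donne tous les taux à la fois.

## 1. Introduction

A softmax classifier can drive its cross-entropy to zero only by sending its parameters to infinity. Berlyand and Jabin [1, Theorem 3] quantified both phenomena for deep networks, assuming that the training set stays well classified. For linear classifiers we refer to [7].

The subject has since been developed for general homogeneous networks. Lyu and Li [5] found the sharp rates once the loss is below a threshold, by showing that a smoothed normalized margin increases. A simpler proof of this monotonicity is given in [8]. We also mention [4] for convergence in direction, [3] for nearly homogeneous networks, and [6] for stochastic algorithms. The works [3,4,8] keep a small-loss assumption, while [6] assumes that the normalized margin stays away from zero.

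The purpose of this note is to prove the theorem of [1] directly, from one differential inequality which is valid from the initial time on.

### 1.1. The network and its loss

Let $T\subset\mathbb R^N$ be a finite training set, in which the object $s$ has class $i(s)\in\{1,\dots,K\}$, with $K\ge2$. The network has $M\ge 2$ layers, the last one being the softmax. We put $n=M-1$. Given parameters $\alpha\in\mathbb R^\mu$, define

$$X^0=s,\qquad Y^l=A^l(\alpha)X^{l-1},\qquad X^l=\lambda(Y^l),\qquad l=1,\dots,n, \tag{1}$$

where $X^n\in\mathbb R^K$, and $\lambda(\xi)=|\xi|$ or $\lambda(\xi)=\xi_+$ acts on each coordinate.

The matrices $A^l(\alpha)$ are linear in $\alpha$, which covers fully connected and convolutional layers. We fix $\kappa$ such that $|A^l(\alpha)x|\le\kappa|\alpha||x|$ in Euclidean norms. One can take $\kappa=1$ for a fully connected network, and the square root of the largest filter length otherwise.

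For a probability measure $\nu$ on $T$ with $\nu_*=\min_T\nu>0$, the loss is

$$\bar L(\alpha)=-\sum_{s\in T}\nu(s)\log p_{i(s)}(\alpha,s),\qquad p_i=\frac{e^{X^n_i}}{\sum_k e^{X^n_k}}. \tag{2}$$

### 1.2. The gradient flow

The parameters evolve by

$$\dot\alpha=-\nabla\bar L(\alpha). \tag{3}$$

Since $\lambda$ has a corner, this requires a convention. The Jacobian of $X^n(\cdot,s)$ is computed by the formal chain rule, with $\lambda'(0)$ any number in $[-1,1]$, possibly depending on the neuron, the object and the time. Convex combinations of such Jacobians are also allowed. A solution is a locally absolutely continuous curve which satisfies (3) at almost every time for some such choice, and all gradients below refer to that choice. This covers backpropagation, used in [1], as well as Clarke's subgradient flow, used in [5] (see [2]).

### 1.3. The result

**Definition 1.** The *gaps* and the *margin* of the network are

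$$q_{s,k}(\alpha)=X^n_{i(s)}(\alpha,s)-X^n_k(\alpha,s)\quad(s\in T,\ k\ne i(s)),\qquad m(\alpha)=\min_{s,k}q_{s,k}(\alpha).$$

For $\eta>0$, the set of good classifiers is $\mathcal A_\eta=\{\alpha: m(\alpha)\ge\eta\}$.

Throughout, $C$ denotes positive constants depending only on the architecture (through $M,K,\kappa$) and on $\nu_*$, $\eta$, $\rho=\max_T|s|$, $\bar L(\alpha(t_0))$ and $|\alpha(t_0)|$. We write $f\asymp g$ for $g/C\le f\le Cg$.

**Theorem 2.** *Let $\alpha$ solve (3), with $\alpha(t)\in\mathcal A_\eta$ for all $t\ge t_0$, and put $\tau=t-t_0+2$. Then for all $t\ge t_0$,*

$$\bar L(\alpha(t))\asymp\frac1{\tau(\log\tau)^{2-2/n}},\qquad|\alpha(t)|\asymp(\log\tau)^{1/n}. \tag{4}$$

*In particular, for $t\ge\max(t_0,2)$ and with $C$ depending also on $t_0$,*

$$\frac1{C\,t\,(\log t)^{2M-4}}\le\bar L(\alpha(t))\le\frac Ct,\qquad|\alpha(t)|\le C\log t. \tag{5}$$

The bounds (5) are Theorem 3 of [1]. The exponents in (4) are those of [5, Theorem 4.3].

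**Remark 1.** The statement in [1] leaves implicit the dependence on the architecture, $t_0$ and $\eta$, and mentions the diameter of $T$ where its proof uses $\rho$. The dependence on $t_0$ is forced by time translation.

To see that $\eta$ and $\rho$ are needed, take $M=K=2$, $\lambda(\xi)=\xi_+$, and two equally weighted objects $a_1e_1$, $a_2e_2$ of classes $1$, $2$, with $a_j>0$. Let $\alpha$ have positive diagonal and negative off-diagonal entries. The gaps solve $\dot q_j=a_j^2/(2+2e^{q_j})$, so $t\bar L\to a_1^{-2}+a_2^{-2}$. One can let $a_1\to0$ while keeping the diameter, the initial loss and the initial norm fixed. With the single object $ae_1$, the diameter is zero and $t\bar L\to a^{-2}$, which can be arbitrarily small.

**Remark 2.** The proof in [1] first establishes a non-sharp polynomial decay and uses it to wait until the loss is small. It then repeats the argument with finer entropy bounds, and treats the lower bound separately.

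The shortest route that we know of through the later literature keeps that first stage, because $\alpha(t_0)\in\mathcal A_\eta$ does not imply the threshold condition $\mathcal L<\log2$ of [5], where $\mathcal L$ is the sum of the individual losses. It continues with an exact Euler inequality for the smoothed margin $-\log(e^{\mathcal L}-1)$, the monotonicity argument of [5,8], and the asymptotic inversion of an integral.

The proof below needs no first stage, threshold, smoothed margin or inversion. Its point is that exact monotonicity can be given up: crude bounds on $\log(1/\bar L)$, valid on all of $\mathcal A_\eta$, cost only an integrable error.

The combination of Euler's relation with the Cauchy–Schwarz inequality is not new. It is already in [1] and [5], and we use it much as in [8]. Correcting a margin by an integrable term is also a known device for handling time discretization, see [5] and [3]; the latter uses a corrector of the same form as ours. Here the corrector absorbs both the initial stage of the dynamics and the difference between the cross-entropy and an exponential loss. No result from these papers is used in the proof.

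## 2. The proof of Theorem 2

We work with

$$R=|\alpha|,\qquad u=\log\frac K{\bar L},\qquad h=\frac{\alpha\cdot\nabla u}{n}.$$

Note that $R>0$ on $\mathcal A_\eta$, since all gaps vanish at $\alpha=0$.

### 2.1. Differentiating the network

The following standard facts are all that we need about the architecture.

**Lemma 2.1.** *Every gap $q$ satisfies $\alpha\cdot\nabla q=nq$ and $|\nabla q|\le CR^{n-1}$. Along a locally absolutely continuous curve, $q$ is locally absolutely continuous and $\dot q=\nabla q\cdot\dot\alpha$ almost everywhere.*

**Proof.** The formal derivative $V^l$ of $X^l$ in a direction $\beta$ is given by

$$V^0=0,\qquad V^l=\operatorname{diag}\big(\lambda'(Y^l)\big)\big(A^l(\beta)X^{l-1}+A^l(\alpha)V^{l-1}\big).$$

We argue by induction on $l$. For any $\beta$, we get $|X^l|\le\rho\kappa^lR^l$ and $|V^l|\le l\rho\kappa^lR^{l-1}|\beta|$. For $\beta=\alpha$, we get $V^l=lX^l$, because $\lambda'(\xi)\xi=\lambda(\xi)$.

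For $\beta=\dot\alpha$, we get $V^l=\dot X^l$ almost everywhere. Indeed, if $y$ is absolutely continuous then so is $\lambda(y)$, and $\dot y=0$ almost everywhere on $\{y=0\}$. Hence, outside a null set, $\frac{\mathrm d}{\mathrm dt}\lambda(y)=\lambda'(y)\dot y$ for every value of $\lambda'(0)$.

The three conclusions pass to convex combinations of Jacobians and to differences of coordinates. □

### 2.2. An approximate Euler relation

**Lemma 2.2.** *There is $B>0$, depending only on $K$, $\nu_*$ and $\eta$, such that on $\mathcal A_\eta$*

$$u\ge\eta,\qquad h\ge\max\Big(u-B,\ \frac uB\Big),\qquad|\nabla u|\le CR^{n-1}. \tag{6}$$

**Proof.** Write $\bar L=\sum_s\nu(s)\log(1+Z_s)$, where $Z_s=\sum_{k\ne i(s)}e^{-q_{s,k}}$. Every $Z_s$ is at most $Ke^{-m}$, and one of them is at least $e^{-m}$. The elementary inequality

$$\frac z{1+z}\le\log(1+z)\le z\qquad(z\ge0) \tag{7}$$

thus gives $\frac{\nu_*}2e^{-m}\le\bar L\le Ke^{-m}$. With $b=\log(2K/\nu_*)$, it follows that

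$$\eta\le m\le u\le m+b\le(1+b/\eta)\,m. \tag{8}$$

Next, differentiation gives

$$\nabla u=\sum_{s,k}w_{s,k}\nabla q_{s,k},\qquad w_{s,k}=\frac{\nu(s)\,e^{-q_{s,k}}}{(1+Z_s)\,\bar L}>0,$$

and by (7) again,

$$\sum_{s,k}w_{s,k}=\frac{\sum_s\nu(s)\,Z_s/(1+Z_s)}{\sum_s\nu(s)\log(1+Z_s)}\in\Big[\frac1{1+Ke^{-m}},\,1\Big].$$

Lemma 2.1 now yields $|\nabla u|\le CR^{n-1}$ and, since $me^{-m}\le1$,

$$h=\sum_{s,k}w_{s,k}\,q_{s,k}\ge\frac m{1+Ke^{-m}}\ge\max\Big(m-K,\ \frac m{1+K}\Big).$$

Together with (8), this is the bound on $h$. □

### 2.3. The bound on $|\alpha|$ in terms of the loss

**Lemma 2.3.** *Under the assumptions of Theorem 2, $R^n\le Cu$ for all $t\ge t_0$.*

**Proof.** Equation (3) reads $\dot\alpha=\bar L\nabla u$. As $u$ is a smooth function of the gaps, Lemma 2.1 gives $\dot u=\bar L|\nabla u|^2\ge0$ almost everywhere. By the Cauchy–Schwarz inequality,

$$\frac{\mathrm d}{\mathrm dt}\log R^n=n\bar L\,\frac{\alpha\cdot\nabla u}{R^2}=\frac{\bar L}h\,\frac{(\alpha\cdot\nabla u)^2}{R^2}\le\frac{\dot u}h.$$

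Subtracting $\dot u/u$ and using both lower bounds on $h$ in (6), we find

$$\frac{\mathrm d}{\mathrm dt}\log\frac{R^n}u\le\frac{u-h}{h\,u}\,\dot u\le B^2\,\frac{\dot u}{u^2}. \tag{9}$$

Since $u\ge\eta$, the integral of the right-hand side over $[t_0,t]$ is at most $B^2/\eta$. Hence $R^n/u\le e^{B^2/\eta}R(t_0)^n/\eta$. □

### 2.4. Conclusion of the proof: the rates in time

By (6) and the Cauchy–Schwarz inequality,

$$\frac{nu}{BR}\le\frac{nh}R\le|\nabla u|\le CR^{n-1}.$$

Comparing the two ends gives $u\le CR^n$. With Lemma 2.3 we obtain $R\asymp u^{1/n}$, so both ends are comparable to $u^{1-1/n}$. The function $y=e^u=K/\bar L$ therefore satisfies

$$\dot y=K|\nabla u|^2\asymp(\log y)^{2-2/n}. \tag{10}$$

Translate time so that $t_0=2$ and $\tau=t$. Since $\log y\ge\eta$, (10) implies $1/C\le\dot y\le C\sqrt y$, and so

$$t/C\le y\le Ct^2.$$

As $u\ge\eta$ and $\log t\ge\log2$, this gives $u\asymp\log t$, and hence $R\asymp(\log t)^{1/n}$.

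Now (10) becomes $\dot y\asymp(\log t)^{2-2/n}$, which integrates to $y\asymp t(\log t)^{2-2/n}$. (For the lower bound, integrate over $[t/2,t]$ if $t\ge4$, and use $y\ge1$ otherwise.) This proves (4).

In the original time variable, $\tau$ and $\log\tau$ are comparable to $t$ and $\log t$ for $t\ge\max(t_0,2)$, with constants depending on $t_0$. Since $1/n\le1$ and $0\le2-2/n\le2n-2=2M-4$, the bounds (5) follow. □
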